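# Resampled Confidence Regions with Optimal Shrinkage Exponents for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary classification the regression function determines the law of the label given the input, so a candidate model can be tested by simulating labels and ranking the observed sample among the simulated ones. The resulting confidence regions have exact coverage, and Tamás and Csáji gave exponential shrinkage bounds for them on classes of finite pseudo-dimension. We determine the best exponent that any such ranking can achieve. It is a conditional Rényi divergence of order $r/(r+1)$, where $r$ is the number of rejected ranks. One explicit ranking, which does not use the model class, attains it on every Glivenko–Cantelli class. As the number of resamples grows, this ranking becomes optimal among all distribution-free confidence regions. We also show that the Glivenko–Cantelli property is necessary if shrinkage is required at every regression function. A second ranking attains the same exponents and satisfies finite-sample bounds. For pseudo-dimension $V$, these reduce the guaranteed $L_2$ radius from order $(V\log n/n)^{1/8}$ to order $(V\log(n/V)/n)^{1/2}$.

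## 1. Introduction

An estimate of the regression function of binary classification is far more useful if it comes with a confidence region. Such a region should contain the true model with a prescribed probability for every sample size and input distribution. It should also discard distant models as quickly as possible. This paper determines how quickly that can be done.

For smoothness classes there is an extensive theory of adaptive confidence balls [6], which now covers binary regression with a rough, unknown design density [7]. Universal inference [8] is valid for finite samples in general models, though it is conservative. Barber [9] showed that distribution-free intervals for individual label probabilities cannot in general have vanishing width. Exact coverage can be obtained by inverting Monte Carlo rank tests [10], as in the Sign-Perturbed Sums method [3]. That method shrinks at the optimal rate in linear regression [4], and related exact regions are available for separable nonlinear models [5].

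For classification, the resampling approach was developed in [2] and [1]. The main result of Tamás and Csáji [1, Theorems 4.2 and 4.3] concerns a ranking based on empirical risk minimization (ERM). It assumes a finite pseudo-dimension $V$ and an inverse Lipschitz parameterization with constant $L$. It states that the regions are strongly uniformly consistent, and that for large $n$ they lie in the $\varepsilon$-ball around the true parameter with probability at least $1-C_1e^{-n\lambda_1}$. For $\varepsilon\le 2L$, the exponent given in their proof is
$$\lambda_1=\frac{(\varepsilon/L)^8}{2048\cdot 1152^2}.$$
We are not aware of a later sharpening of this bound.

We keep their resampling scheme and change the ranking. Our main result, Theorem 5.2, gives the exact shrinkage exponent on every Glivenko–Cantelli class, and Theorem 4.2 shows that no ranking does better. In the setting of [1] this exponent is at least $-\log(1-\varepsilon^2/(4L^2))$. Theorem 5.3 describes the sense in which the Glivenko–Cantelli condition is necessary. Theorems 6.1 and 6.2 add explicit finite-sample bounds.

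The closest earlier result on the exponent is due to Li, Nitinawarat and Veeravalli [12, Theorem 1]. They show that one outlying sequence over a finite alphabet can be identified with optimal exponent equal to twice the Bhattacharyya distance, without knowing the outlier's law. This corresponds to our case of one candidate, one rejected rank and no inputs. Universal attainment of error exponents goes back to Hoeffding [13], and with refining partitions to Tusnády [15]. Exponents of the same form as ours occur in list decoding [14], and the power lost by using finitely many Monte Carlo samples was studied in [11]. Our problem additionally requires excluding an infinite family of candidates at once, with shared randomization and an unknown input distribution.

## 2. Binary Classification

Let $(\mathbb X,\mathcal X)$ be a measurable space and $\mathbb Y=\{-1,+1\}$. The pair $(X,Y)$ has input distribution $Q$ and regression function $f^*(x)=\mathbb E[Y\mid X=x]$. Let $\mathcal F_{\rm all}$ be the set of measurable functions $\mathbb X\to[-1,1]$, and let $\mathcal F\subseteq\mathcal F_{\rm all}$ be a nonempty model class. For $a\in[-1,1]$ and $f\in\mathcal F_{\rm all}$ put
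$$p_a(y)=\frac{1+ay}{2},\qquad P_f(\mathbf y\mid\mathbf x)=\prod_{i=1}^n p_{f(x_i)}(y_i).$$
We write $\|\cdot\|_Q$ for the $L_2(Q)$ norm, $B(f^*,\varepsilon)$ for the corresponding open ball, and
$$A_\varepsilon=\{f\in\mathcal F:\|f-f^*\|_Q\ge\varepsilon\}.$$

The functions serve as their own parameters. This covers the setting of [1]: if $\Delta(\theta_1,\theta_2)\le L\|f_{\theta_1}-f_{\theta_2}\|_Q$, then all models with $\Delta(\theta,\theta^*)\ge\varepsilon$ belong to $A_{\varepsilon/L}$.

Following [1], we assume that the suprema, covers and events formed from the model class are measurable. For our constructions this is automatic when the class is countable. A supremum of nonnegative numbers over the empty set is zero.

## 3. Resampling for Classification

We recall the framework of [1, 2]. Assumption A1 is in force throughout, while A2 is used only where stated.

**A1.** The pairs $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, are i.i.d. copies of $(X,Y)$.

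**A2.** $f^*\in\mathcal F$.

Choose integers $1\le q<m$, and set
$$r=m-q,\qquad \alpha=r/m.$$
Independently of the sample $(\mathbf X,\mathbf Y)$, draw i.i.d. variables $U_{i,j}$ uniformly from $(-1,1)$ and an independent uniform permutation $\pi$ of $\{0,\dots,m-1\}$. For a candidate $f$ let $\mathbf Y^0(f)=\mathbf Y$ and
$$Y_i^j(f)=\operatorname{sign}(f(X_i)+U_{i,j}),\qquad i\in[n],\ j\in[m-1],$$
where $\operatorname{sign}(0)=1$. The same variables $U_{i,j}$ are used for all candidates. The extended datasets are $\mathcal D_j(f)=(\mathbf X,\mathbf Y^j(f),\pi(j))$.

**Definition 3.1 (ranking function).** A ranking function is a measurable map $\psi$ from $m$-tuples to $[m]$ that is symmetric in its last $m-1$ arguments and satisfies $\psi(a_i,\{a_k\}_{k\ne i})\ne\psi(a_j,\{a_k\}_{k\ne j})$ whenever $a_i\ne a_j$.

Given a ranking function $\psi_f$ for each candidate, the *resampled region* is
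$$C_n=\{f\in\mathcal F:\psi_f(\mathcal D_0(f),\dots,\mathcal D_{m-1}(f))\le q\}.$$
Accepting any other set of $q$ ranks amounts to relabeling them. For $f=f^*$ the extended datasets are exchangeable and have distinct ranks, so each rank is uniform. Under A2 this gives the exact coverage property of [1, Theorem 3.3]:
$$\mathbb P(f^*\in C_n)=q/m.\tag{1}$$

Our rankings use a *reference variable* $T_f(\mathbf y)\in[0,\infty]$, which may also depend on $\mathbf X$. The datasets are ranked by increasing $T_f(\mathbf Y^j(f))$, with ties broken by $\pi$. Thus
$$f\in C_n\ \Longrightarrow\ T_f(\mathbf Y^j(f))\ge T_f(\mathbf Y)\ \text{ for at least $r$ indices } j\in[m-1].\tag{2}$$

We compare these regions with a much larger family of procedures.

**Definition 3.2 (distribution-free region).** Let $C_n\subseteq\mathcal F$ be computed from the sample and independent randomization. It is *distribution-free of level $\gamma$* if, for every input distribution and every regression function in $\mathcal F$, it contains that function with probability at least $\gamma$.

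By (1), resampled regions are distribution-free of level $q/m$.

## 4. Limits of Exponential Shrinkage

In this section we identify the quantity that governs shrinkage. For $k\ge1$ and $a,b\in[-1,1]$ let
$$c_k(a,b)=\sum_{y\in\mathbb Y}p_a(y)^{\frac{k}{k+1}}p_b(y)^{\frac1{k+1}},\qquad \rho_k(a,b)=c_k(a,b)^{k+1}.$$
Then $-\log\rho_k(a,b)$ is the Rényi divergence $D_{k/(k+1)}(p_a\|p_b)$. The function $\rho_k$ is continuous and takes values in $[0,1]$. It is the power mean of order $1/(k+1)$ of $p_b/p_a$ under $p_a$, so it is nonincreasing in $k$.

**Definition 4.1 (shrinkage factor).** For $A\subseteq\mathcal F_{\rm all}$ let
$$\beta_k(A)=\sup_{f\in A}\mathbb E\,\rho_k(f(X),f^*(X)),\qquad \beta_\infty(A)=\lim_{k\to\infty}\beta_k(A).$$

Write $a=\cos2u$ and $b=\cos2v$ with $u,v\in[0,\pi/2]$. Then $\rho_1(a,b)=\cos^2(u-v)$ and $|a-b|\le2|\sin(u-v)|$. Hence, for $0<\varepsilon\le2$,
$$\rho_k(a,b)\le1-\frac{(a-b)^2}{4},\qquad \beta_k(A_\varepsilon)\le1-\frac{\varepsilon^2}{4}.\tag{3}$$

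**Theorem 4.2.** *Let $A\subseteq\mathcal F$ be arbitrary.*

*(a) Let $C_n$ be any resampled region. If $f\in\mathcal F$ and $\beta=\beta_r(\{f\})>0$, then*
$$\mathbb P(f\in C_n)\ge\frac{\beta^n}{r+1}\exp\left(-(r+1)^2\sqrt{2n/\beta}\right).$$
*Consequently, for fixed $r$,*
$$\liminf_{n\to\infty}\mathbb P(C_n\cap A\ne\emptyset)^{1/n}\ge\beta_r(A).$$

*(b) Every sequence of distribution-free regions of a fixed level $\gamma>0$ satisfies*
$$\liminf_{n\to\infty}\mathbb P(C_n\cap A\ne\emptyset)^{1/n}\ge\beta_\infty(A).$$

The proof is in Appendix A. Part (a) applies even to rankings designed with knowledge of $Q$ and $f^*$.

The bound on $\beta_k$ in (3) is attained. Let $\mathcal F$ consist of $f^*\equiv1$ and $f=1-2\cdot\mathbf 1_G$, where $Q(G)=\varepsilon^2/4$. Then $\|f-f^*\|_Q=\varepsilon$ and
$$\beta_\infty(A_\varepsilon)=1-\varepsilon^2/4.\tag{4}$$
So no distribution-free method can guarantee, on all classes, an exponent larger than $-\log(1-\varepsilon^2/4)$.

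## 5. Partition Based Construction

We now attain the limits of Theorem 4.2 with a ranking that only counts labels in cells. We need one more assumption.

**A3.** The $\sigma$-algebra $\mathcal X$ is generated by finite partitions $\Pi_1,\Pi_2,\dots$, each refining the previous one.

This holds for every separable metric space. In $\mathbb R^d$, one can let $\Pi_h$ consist of the dyadic cubes of side $2^{-h}$ in $[-h,h)^d$, together with the remaining set.

### 5.1. Glivenko–Cantelli Classes

Our only restriction on capacity is the uniform law of large numbers itself.

**Definition 5.1.** A class $A\subseteq\mathcal F_{\rm all}$ is *Glivenko–Cantelli* (GC) for $Q$ if
$$\sup_{f\in A}\Big|\frac1n\sum_{i=1}^nf(X_i)-\mathbb Ef(X)\Big|\to0\quad\text{almost surely.}$$

Classes of finite pseudo-dimension are GC for every $Q$. So is the class of all $1$-Lipschitz functions $\mathbb R^d\to[-1,1]$, whose pseudo-dimension is infinite.

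### 5.2. Partition-Based Ranking

For a cell $G$, let $n_G^\pm$ count the indices with $x_i\in G$ and $y_i=\pm1$. Define
$$M(\mathbf y\mid\mathbf x)=\sum_{h=1}^n2^{-h}\prod_{G\in\Pi_h}\frac{n_G^+!\;n_G^-!}{(n_G^++n_G^-+1)!},\qquad T_f(\mathbf y)=\frac{M(\mathbf y\mid\mathbf X)}{P_f(\mathbf y\mid\mathbf X)}.\tag{5}$$
This is a mixture likelihood ratio in the sense of Robbins [16], with Laplace's uniform prior in each cell. Let $C_n^{(1)}$ be the resampled region it defines.

**Theorem 5.2.** *Assume A1 and A3. If A2 holds, then $\mathbb P(f^*\in C_n^{(1)})=q/m$ for every $n$. With or without A2, the following hold for every $A\subseteq\mathcal F$ that is GC for $Q$.*

*(a) If $q<m$ are fixed, then*
$$\lim_{n\to\infty}\mathbb P\big(C_n^{(1)}\cap A\ne\emptyset\big)^{1/n}=\beta_{m-q}(A).$$

*(b) If $m=m_n\to\infty$ and $q_n/m_n=\gamma\in(0,1)$, then this limit equals $\beta_\infty(A)$.*

*In particular, if $\mathcal F$ is GC for $Q$, then in both cases and for all $0<\varepsilon\le2$,*
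$$\lim_{n\to\infty}\mathbb P\big(C_n^{(1)}\not\subseteq B(f^*,\varepsilon)\big)^{1/n}\le1-\varepsilon^2/4,$$
*and almost surely $C_n^{(1)}\subseteq B(f^*,\varepsilon)$ for all large $n$.*

The proof is in Appendix B. By Theorem 4.2, part (a) is optimal among all resampled regions with $m-q$ rejected ranks, and part (b) is optimal among all distribution-free regions. This optimality holds separately for each $Q$, $f^*$ and $A$, although (5) depends on none of them. Testing a candidate requires no optimization.

Singletons are GC, so we may also take $\mathcal F=\mathcal F_{\rm all}$ and $A=\{f\}$. Every measurable $f$ with $\|f-f^*\|_Q>0$ is then excluded at its optimal exponential rate. The pointwise bound of the nearest neighbor method in [1, Theorem 5.2] has the form $C_2\exp(-\lambda_2k_n^2/n)$ with $k_n=o(n)$, which is subexponential.

The capacity condition has the following converse, proved in Appendix C.

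**Theorem 5.3.** *Assume A1 and A3, and suppose that $\mathcal F$ is not GC for $Q$. For every sequence $(C_n)$ of distribution-free regions of level $\gamma$ there are $f^*\in\mathcal F_{\rm all}$ and $\varepsilon>0$ such that, under $Q$ and $f^*$,*
$$\mathbb P\big(C_n\not\subseteq B(f^*,\varepsilon)\big)\ge\gamma\qquad\text{for every }n.$$

Thus $\mathcal F$ is GC for $Q$ if and only if some distribution-free method of positive level eventually discards all distant members of $\mathcal F$, whatever the regression function is. Note that the function $f^*$ in Theorem 5.3 may lie outside $\mathcal F$.

### 5.3. Example: Constant Models

The ERM ranking of [1] does not attain the optimal exponent. Its reference variable is the empirical squared distance between the candidate and the least squares fit. Let $\mathcal F$ consist of the constants $\pm a$, with $f^*=a\in(0,1)$.

If $\sum_iY_i<0$, the fit is $-a$, so the original reference variable of the candidate $-a$ is zero. If also $\pi(0)=0$, its rank is one. The false model is therefore accepted with probability at least $\mathbb P(\sum_iY_i<0)/m$. By Cramér's theorem the $n$th root of this number tends to $\sqrt{1-a^2}$. On the other hand, $\beta_r(\{-a\})\le1-a^2$ by (3). Hence ERM attains at most half of the optimal exponent here.

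Constant models also show the cost of using few resamples. As $a\to b\in(-1,1)$,
$$-\log\rho_r(a,b)\sim\frac{r}{r+1}\cdot\frac{(a-b)^2}{2(1-b^2)}.$$
At the $95\%$ level, $m=20$ thus yields locally one half of the unrestricted optimal exponent, while $m=200$ yields $10/11$ of it.

## 6. Covering Based Construction

The speed of convergence in Theorem 5.2 depends on the distribution. To obtain explicit finite-sample bounds, we replace the partitions with covers of the model class.

### 6.1. Box Covers

For an integer $\ell\ge1$, an *$\ell$-box* is a product of closed subintervals of $[-1,1]$, each of length $1/\ell$ and with rational endpoints. Every subset of $[-1,1]^n$ of diameter less than $1/\ell$ in the maximum norm lies in an $\ell$-box.

Let $N_\ell(A,\mathbf x)$ be the least number of $\ell$-boxes covering
$$A(\mathbf x)=\{(f(x_1),\dots,f(x_n)):f\in A\}.$$
This number cannot decrease when points are appended to $\mathbf x$. We write $X_{1:s}$ for $s$ i.i.d. inputs.

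### 6.2. Covering-Based Ranking

Let $\mathcal I_\ell$ be the first smallest cover of $\mathcal F(\mathbf X)$ by $\ell$-boxes, in a fixed enumeration. Let $I_\ell(f)$ be its first box containing $(f(X_i))_{i=1}^n$.

For two boxes $I,I'$, define $(a_i,b_i)$ as follows. If the sides $I_i$ and $I_i'$ are disjoint, it is the closest pair in $I_i\times I_i'$. Otherwise $a_i=b_i=0$. In both cases $a_i,b_i\in(-1,1)$. With $\omega_k=1/(k(k+1))$, put
$$e_k^{I,I'}(\mathbf y)=\prod_{i=1}^n\frac{\big(p_{b_i}(y_i)/p_{a_i}(y_i)\big)^{1/(k+1)}}{c_k(a_i,b_i)},$$
$$T_f(\mathbf y)=\sup_{k,\ell\ge1}\ \frac{\omega_k\omega_\ell}{|\mathcal I_\ell|^2}\ \max_{I'\in\mathcal I_\ell}e_k^{I_\ell(f),I'}(\mathbf y).\tag{6}$$
Let $C_n^{(2)}$ be the resulting region. Closest pairs play the role of Huber's least favorable distributions [17], and testing between the elements of a cover follows Le Cam and Birgé [18].

**Theorem 6.1.** *Assume A1 and A2. Then $\mathbb P(f^*\in C_n^{(2)})=q/m$. Let*
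$$\kappa_{n,\ell}=\log\Big(12\,\ell^4\;\mathbb E\,N_\ell(\mathcal F,X_{1:n\ell^2})^4\Big).$$
*For all $n,\ell\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(C_n^{(2)}\not\subseteq B(f^*,\varepsilon)\big)\le\frac1\alpha\exp\Big(\kappa_{n,\ell}+\frac{2n}{\ell^2}-\frac n4\Big(\varepsilon-\frac4\ell\Big)_+^2\Big).\tag{7}$$
*In particular, for $\delta\in(0,1)$, with probability at least $1-\delta$ the region lies in the ball around $f^*$ of radius*
$$\frac7\ell+2\sqrt{\frac{\kappa_{n,\ell}+\log(1/(\alpha\delta))}{n}}.\tag{8}$$
*If $\mathcal F$ is GC for $Q$, then parts (a) and (b) of Theorem 5.2 hold for $C_n^{(2)}$ and every $A\subseteq\mathcal F$.*

The region does not depend on $\ell$, so the bounds can be optimized over it. Recall that the pseudo-dimension is the VC dimension of the subgraphs $\{(x,t):t\le f(x)\}$. When it is finite, we obtain the following.

**Theorem 6.2.** *Assume A1 and A2, and let $\mathcal F$ have pseudo-dimension at most $V$, where $V\ge1$ is an integer. For all $n\ge V$ and $\varepsilon>0$,*
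$$\mathbb P\big(C_n^{(2)}\subseteq B(f^*,\varepsilon)\big)\ge1-\frac1\alpha\Big(\frac{6n}{V}\Big)^{20V}e^{-n\varepsilon^2/4}.$$

Both proofs are in Appendix D. By (4) and Theorem 4.2, no distribution-free method satisfies such a bound for all classes and all $\varepsilon$ with a constant larger than $1/4$.

### 6.3. Example: Perceptrons and Smoothness Classes

The logistic perceptrons $x\mapsto2/(1+e^{-\theta^{\mathsf T}x-b})-1$ on $\mathbb R^d$ have pseudo-dimension at most $V=d+1$. For every input distribution and $n\ge V$, Theorem 6.2 gives the radius
$$2\sqrt{\frac{20V\log(6n/V)+\log(1/(\alpha\delta))}{n}}$$
with probability at least $1-\delta$. The bound of [1] gives a radius of order $(V\log n/n)^{1/8}$.

If $\log N_\ell(\mathcal F,\mathbf x)\le C\ell^p$ for all $\ell$ and $\mathbf x$, then (8) gives a radius of order $n^{-1/(2+p)}$, for every $p>0$. For Hölder balls of smoothness $s$ on $[0,1]^d$ this is the minimax estimation rate $n^{-s/(2s+d)}$. These orders are known for point estimators [18, 19]. Here they hold for an entire region that also has exact coverage and the optimal exponent.

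## 7. Discussion

With $r$ rejected ranks, the smallest achievable probability of retaining some model from a Glivenko–Cantelli set $A$ is $(\beta_r(A)+o(1))^n$. Letting the number of resamples grow, however slowly, gives the optimum over all distribution-free methods. Exact coverage therefore costs nothing on the exponential scale.

The two constructions have different limitations. The partition-based ranking is easy to evaluate, but its shrinkage guarantee is asymptotic. The covering-based ranking has finite-sample guarantees, but we give no efficient algorithm for it. Combining these advantages remains open.

## Appendix A. Proof of Theorem 4.2

Both parts use a change of measure. If $\widetilde{\mathbb P}(E)\ge t>0$ and $\widetilde{\mathbb E}S^2\le\sigma^2$, then Jensen's inequality under $\widetilde{\mathbb P}(\cdot\mid E)$ gives
$$\widetilde{\mathbb E}[\mathbf 1_Ee^S]\ge t\,e^{-\sigma/t}.\tag{9}$$
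For given $f$ and $k$ write
$$w(x,y)=p_{f(x)}(y)^{\frac k{k+1}}p_{f^*(x)}(y)^{\frac1{k+1}},\qquad c(x)=\sum_yw(x,y),\qquad \rho=c^{k+1}.\tag{10}$$
Where $c(x)>0$, let $\tau_x(y)=w(x,y)/c(x)$.

**Part (a).** Take $k=r$ and $s=1/(r+1)$. Define a law $\widetilde{\mathbb P}$ for the extended datasets as follows. The inputs are i.i.d. from $\rho\,dQ/\beta$. Given the inputs, all labels are independent, with $Y_i^j\sim\tau_{X_i}$ for $0\le j\le r$ and $Y_i^j\sim p_{f(X_i)}$ for $j>r$. The law of $\pi$ is unchanged.

The datasets $0,\dots,r$ have distinct ranks, and only $r$ ranks exceed $q$. So at least one of them has rank at most $q$. Since $\widetilde{\mathbb P}$ is invariant under permuting these datasets, the event $E=\{f\in C_n\}$ satisfies $\widetilde{\mathbb P}(E)\ge s$.

Let $z(x,y)=\log(p_{f^*(x)}(y)/p_{f(x)}(y))$. It is finite where $\tau_x(y)>0$, and there $\tau_x(y)=p_{f(x)}(y)e^{sz(x,y)}/c(x)$. Hence, $\widetilde{\mathbb P}$-almost surely, the likelihood ratio of the true law to $\widetilde{\mathbb P}$ is $\beta^ne^S$, where
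$$S=\sum_{i=1}^n\Big(z(X_i,Y_i^0)-s\sum_{j=0}^rz(X_i,Y_i^j)\Big).$$

Under $\widetilde{\mathbb P}$ the summands are i.i.d. and centered. Each has variance
$$(1-s)\,\widetilde{\mathbb E}\operatorname{Var}\big(z(X_1,Y_1^0)\mid X_1\big)\le\widetilde{\mathbb E}z(X_1,Y_1^0)^2.$$
Since $s\le1/2$, we have $w\le e^{-s|z|}$, so $wz^2\le s^{-2}$. Therefore
$$\widetilde{\mathbb E}z(X_1,Y_1^0)^2=\frac1\beta\int c^r\sum_{y:\,w>0}wz^2\,dQ\le\frac2{\beta s^2}.$$
Now apply (9) to $\mathbb P(E)\ge\beta^n\widetilde{\mathbb E}[\mathbf 1_Ee^S]$. This proves the first claim. The second follows by taking $n$th roots and then the supremum over $f\in A$.

**Part (b).** We may assume $\beta_\infty(A)>0$. Fix $0<b<\beta_\infty(A)$. Choose $\eta\in(0,1)$ so small that
$$G=\{x:p_{f^*(x)}(y)\notin(0,\eta)\text{ for both }y\}$$
satisfies $Q(G^c)<\beta_\infty(A)-b$. Given $n$, take $k\ge2n/(b\gamma^2)$. Since $\beta_k(A)\ge\beta_\infty(A)$, there is $f\in A$ for which $\beta:=\int_G\rho\,dQ\ge b$.

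Let $d\mu=\mathbf 1_G\rho\,dQ/\beta$. Let $R$ and $R'$ be the laws on $\mathbb X\times\mathbb Y$ with input distribution $\mu$ and label distributions $\tau_x$ and $p_{f(x)}$, respectively. The identity $\tau_x^{k+1}=p_{f(x)}^kp_{f^*(x)}/\rho(x)$ yields
$$k\,\mathrm{KL}(\tau_x\|p_{f(x)})+\mathrm{KL}(\tau_x\|p_{f^*(x)})=-\log\rho(x).\tag{11}$$
Because $-\rho\log\rho\le1$, it follows that $\mathrm{KL}(R\|R')\le1/(kb)$. By Pinsker's inequality, the $n$-fold products of $R$ and $R'$ are within total variation distance $\sqrt{n/(2kb)}\le\gamma/2$. The event $E=\{f\in C_n\}$ has probability at least $\gamma$ when sampling from $R'$, and hence at least $\gamma/2$ when sampling from $R$.

The law $R$ has a density $\varphi\le1/(b\eta)$ with respect to the true law of $(X,Y)$. By (11),
$$\mathbb E_R\log\varphi=\int\big(\log\rho(x)-\log\beta+\mathrm{KL}(\tau_x\|p_{f^*(x)})\big)\,d\mu(x)\le-\log b.$$
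Moreover,
$$\mathbb E_R\log^2\varphi=\mathbb E[\varphi\log^2\varphi]\le\sigma^2:=\sup_{0<t\le1/(b\eta)}t\log^2t,$$
and $\sigma$ does not depend on $n$, $k$ or $f$. Apply (9) with $S=\sum_i(\mathbb E_R\log\varphi-\log\varphi(X_i,Y_i))$ to obtain
$$\mathbb P(C_n\cap A\ne\emptyset)\ge\mathbb P(E)\ge b^n\,\frac\gamma2\,e^{-2\sigma\sqrt n/\gamma}.$$
Take $n$th roots, let $n\to\infty$, and then let $b\uparrow\beta_\infty(A)$. ∎

## Appendix B. Proof of Theorem 5.2

We first prove three lemmas, which are also used in Appendix D. The first separates the simulated labels from the observed ones.

**Lemma B.1.** *Let $C_n$ be defined by reference variables $T_f$, let $A\subseteq\mathcal F$ and $\lambda>0$, and suppose that*
$$\mathbb E\Big[\sup_{f\in A}T_f(\mathbf Y^1(f))^\lambda\,\Big|\,\mathbf X\Big]\le K(\mathbf X)\in(0,\infty).$$
*Then for every $k\in[r]$,*
$$\mathbb P(C_n\cap A\ne\emptyset)\le(k/\alpha)^k\;\mathbb E\Big[K(\mathbf X)^k\sup_{f\in A}T_f(\mathbf Y)^{-\lambda k}\Big].$$

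*Proof.* Condition on $(\mathbf X,\mathbf Y)$ and put $t=\inf_{f\in A}T_f(\mathbf Y)^\lambda$. The variables $W_j=\sup_{f\in A}T_f(\mathbf Y^j(f))^\lambda$, $j\in[m-1]$, are conditionally i.i.d. Each is at least $t$ with probability at most $K(\mathbf X)/t$.

If $C_n$ meets $A$, then by (2) at least $\binom rk$ of the $k$-element subsets of $[m-1]$ consist of indices with $W_j\ge t$. By Markov's inequality this has conditional probability at most
$$\binom{m-1}k\binom rk^{-1}\big(K(\mathbf X)/t\big)^k.$$
Use $\binom{m-1}k\le m^k$ and $\binom rk\ge(r/k)^k$, and take expectations. ∎

The second lemma controls all moments of the covering numbers. It adapts the treatment of combinatorial entropies in [21] to volumes.

**Lemma B.2.** *Let $A\ne\emptyset$ be GC for $Q$. Then $\mathbb E N_\ell(A,X_{1:n})^t=e^{o(n)}$ for all fixed $\ell\ge1$ and $t>0$. Moreover, $A$ is totally bounded in $L_1(Q)$.*

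*Proof.* By Theorem E.1, $\mathbb E\log N_\ell(A,X_{1:n})=o(n)$ for every $\ell$. Put $\eta=1/(2\ell)$ and
$$O(\mathbf x)=\overline{A(\mathbf x)}+[-\eta,0]^n,\qquad v(\mathbf x)=\eta^{-n}\operatorname{vol}O(\mathbf x)\ge1.$$
A uniformly shifted copy of the lattice $\eta\mathbb Z^n$ has on average $v(\mathbf x)$ points $z$ in $O(\mathbf x)$. For every shift, the cubes $z+[0,\eta]^n$ at these points cover $A(\mathbf x)$. Thus $N_\ell(A,\mathbf x)\le v(\mathbf x)$. Conversely, for every $\ell'$,
$$v(\mathbf x)\le N_{\ell'}(A,\mathbf x)\,(1+2\ell/\ell')^n.$$
As $\ell'$ is arbitrary, $\mathbb E\log v(X_{1:n})=o(n)$.

Let $\mathbf x^{(i)}$ be $\mathbf x$ with its $i$th entry deleted. Then $O(\mathbf x^{(i)})$ is the corresponding projection of $O(\mathbf x)$, and every nonempty fiber has measure between $\eta$ and $2+\eta$. Together with Theorem E.2, this gives
$$1\le\frac{v(\mathbf x)}{v(\mathbf x^{(i)})}\le4\ell+1,\qquad v(\mathbf x)^{n-1}\le\prod_{i=1}^nv(\mathbf x^{(i)}).$$
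So $Z=\log_{4\ell+1}v(\mathbf X)$ and $Z_i=\log_{4\ell+1}v(\mathbf X^{(i)})$ satisfy the conditions of Theorem E.3. Therefore
$$\log\mathbb E\,v(\mathbf X)^t\le\big((4\ell+1)^t-1\big)\mathbb EZ=o(n).$$

Finally, suppose that $A$ contains an infinite $\delta$-separated sequence in $L_1(Q)$, and take its first $\lceil e^{n\delta^2/32}\rceil$ members. By Hoeffding's inequality, a given pair has empirical $L_1$ distance at most $\delta/2$ with probability at most $e^{-n\delta^2/8}$. With probability tending to one, no pair does. For $\ell\ge2/\delta$, no two of these members then share an $\ell$-box. This contradicts $\mathbb E\log N_\ell(A,X_{1:n})=o(n)$. ∎

The third lemma moves a supremum outside the expectation of a product, with almost no loss in the exponent. It uses a large ghost sample, an idea of Devroye [20].

**Lemma B.3.** *Let $A\subseteq\mathcal G\subseteq\mathcal F_{\rm all}$, $\ell\ge1$ and $t\ge0$. Write $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$. Let $H(a,z)\in[0,1]$ be measurable, and continuous in $a\in[-1,1]$. Put*
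$$H^+(a,z)=\max_{a'\in[-1,1],\,|a'-a|\le1/\ell}H(a',z),\qquad b=\sup_{f\in A}\mathbb EH^+(f(X),Z).$$
*Then*
$$\mathbb E\Big[N_\ell(\mathcal G,\mathbf X)^t\sup_{f\in A}\prod_{i=1}^nH(f(X_i),Z_i)\Big]\le(\ell^2+2)\,\mathbb E\big[N_\ell(\mathcal G,X_{1:n\ell^2})^{t+1}\big]\Big(b+\frac2{\ell^2}\Big)^n.$$

*Proof.* Let $K=\ell^2$. Generate an $n\times K$ array of i.i.d. copies of $Z$. Realize the sample by selecting one entry from each row, uniformly and independently. Let $\overline H_f$ be the average of $H^+(f(x),z)$ over all entries $z=(x,y)$, and let
$$A'=\{f\in A:\overline H_f\le b+2/K\}.$$

Condition on the selected positions and entries. For each $f\in A$, the conditional mean of $\overline H_f$ is at most $b+1/K$. By Markov's inequality, $f\in A'$ has conditional probability at least $1/(Kb+2)\ge1/(K+2)$. Hence the supremum of the products over $A$ is at most $K+2$ times the conditional mean of their supremum over $A'$.

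Now condition on the array instead, which determines $A'$. Cover $\mathcal G$ on the inputs of the array by the least possible number $N$ of $\ell$-boxes. In each box containing a member of $A'$, choose one such member $f'$. Then
$$\sup_{f\in A'}\prod_iH(f(X_i),Z_i)\le\sum_{f'}\prod_iH^+(f'(X_i),Z_i).$$
The conditional mean of each product on the right is a product of row averages. By the arithmetic–geometric mean inequality it is at most $(\overline H_{f'})^n\le(b+2/K)^n$. There are at most $N$ terms and $N_\ell(\mathcal G,\mathbf X)\le N$, so the claim follows. ∎

**Proof of Theorem 5.2.** Exact coverage is (1), and the lower bounds are Theorem 4.2. We show that for nonempty $A$ and each fixed $k$ with $k\le r$ for all large $n$,
$$\limsup_{n\to\infty}\mathbb P\big(C_n^{(1)}\cap A\ne\emptyset\big)^{1/n}\le\beta_k(A).\tag{12}$$
Taking $k=r$ proves (a), and letting $k\to\infty$ proves (b). The last assertions then follow from (3) and the Borel–Cantelli lemma.

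We use two properties of $M$. First, $i!\,j!/(i+j+1)!=\int_0^1u^i(1-u)^j\,du$, so each product in (5) is a probability distribution in $\mathbf y$. Thus $\sum_{\mathbf y}M(\mathbf y\mid\mathbf x)\le1$. Second, $\binom{i+j}iu^i(1-u)^j\le1$. So if $g\in\mathcal F_{\rm all}$ is constant on the cells of $\Pi_h$ and $n\ge h$, then
$$M(\mathbf y\mid\mathbf x)\ge2^{-h}(n+1)^{-|\Pi_h|}P_g(\mathbf y\mid\mathbf x).\tag{13}$$

*Step 1: the simulated labels.* Fix $\lambda\in(0,1)$, an $\ell$-box $I$ and $\mathbf y\in\mathbb Y^n$. Let $t_i=\min_{a\in I_i}p_a(y_i)$. The variables $\xi_i=(1-y_iU_{i,1})/2$ are independent and uniform on $(0,1)$.

If $a\in I_i$ and $\operatorname{sign}(a+U_{i,1})=y_i$, then $\max(\xi_i,t_i)\le p_a(y_i)\le t_i+1/\ell$. In that case
$$p_a(y_i)^{-\lambda}\le\zeta_i:=\mathbf 1\{\xi_i\le t_i+1/\ell\}\,\max(\xi_i,t_i)^{-\lambda}.$$
The $\zeta_i$ are independent, and
$$\mathbb E\zeta_i\le t_i^{1-\lambda}+\int_0^{1/\ell}u^{-\lambda}\,du\le1+\frac{\ell^{\lambda-1}}{1-\lambda}.$$

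The supremum of $T_f(\mathbf Y^1(f))^\lambda$ over $A$ is at most the sum of $M(\mathbf y\mid\mathbf X)^\lambda\prod_i\zeta_i$ over all $\mathbf y$ and all boxes of a smallest cover of $A(\mathbf X)$. Hölder's inequality gives $\sum_{\mathbf y}M(\mathbf y\mid\mathbf X)^\lambda\le2^{n(1-\lambda)}$. Hence
$$\mathbb E\Big[\sup_{f\in A}T_f(\mathbf Y^1(f))^\lambda\,\Big|\,\mathbf X\Big]\le N_\ell(A,\mathbf X)\,D^n,\qquad D=2^{1-\lambda}\Big(1+\frac{\ell^{\lambda-1}}{1-\lambda}\Big).\tag{14}$$

*Step 2: the observed labels.* Let $\Xi_n=\sup_{f\in A}T_f(\mathbf Y)^{-k}$. We claim that
$$\limsup_{n\to\infty}(\mathbb E\,\Xi_n)^{1/n}\le\beta_k(A).\tag{15}$$
Call $g$ a *step model* if it takes values in $(-1,1)$ and is constant on the cells of some $\Pi_h$. Put
$$H_g(a,(x,y))=\Big(\frac{p_a(y)}{p_{g(x)}(y)}\Big)^k,\qquad J(f,g)=\mathbb EH_g(f(X),Z).$$

Fix $f\in\mathcal F_{\rm all}$ and use the notation (10). For $\delta>0$ define $g_\delta$ by $p_{g_\delta(x)}(y)=(w(x,y)+\delta)/(c(x)+2\delta)$. Then
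$$J(f,g_\delta)=\int\sum_y\frac{w^{k+1}(c+2\delta)^k}{(w+\delta)^k}\,dQ\le\int c\,(c+2\delta)^k\,dQ,$$
and the right side tends to $\beta_k(\{f\})$ as $\delta\downarrow0$. The function $g_\delta$ is bounded away from $\pm1$. Its $Q$-averages over the cells of $\Pi_h$, set to zero on null cells, are step models with the same bound. They converge to $g_\delta$ almost everywhere by A3 and martingale convergence. Dominated convergence now gives
$$\inf\{J(f,g):g\text{ is a step model}\}\le\beta_k(\{f\}).\tag{16}$$

Fix $b>\beta_k(A)$. By Lemma B.2 the closure of $A$ in $L_1(Q)$ is compact. The maps $f\mapsto\beta_k(\{f\})$ and $f\mapsto J(f,g)$, for a step model $g$, are continuous on this closure. By (16), the open sets $\{f:J(f,g)<b\}$ cover it. So there is a finite set $\mathcal S$ of step models such that the sets
$$A_g=\{f\in A:J(f,g)<b\},\qquad g\in\mathcal S,$$
cover $A$. By (13), for a constant $C$ and all large $n$,
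$$\Xi_n\le n^C\sum_{g\in\mathcal S}\ \sup_{f\in A_g}\prod_{i=1}^nH_g(f(X_i),Z_i).$$

Let $\Gamma$ bound $p_{g(x)}(y)^{-k}$ for all $g\in\mathcal S$, $x$ and $y$. Then $H_g\le\Gamma$, and $H_g$ is $k\Gamma$-Lipschitz in $a$. Apply Lemma B.3 to $H_g/\Gamma$ and $A_g\subseteq A$ with $t=0$, and then use Lemma B.2. For every fixed $\ell$ this gives
$$\mathbb E\,\Xi_n\le e^{o(n)}\Big(b+\frac{k\Gamma}\ell+\frac{2\Gamma}{\ell^2}\Big)^n.$$
Letting $\ell\to\infty$ and then $b\downarrow\beta_k(A)$ proves (15).

*Step 3: conclusion.* Lemma B.1, (14) and Hölder's inequality give
$$\mathbb P\big(C_n^{(1)}\cap A\ne\emptyset\big)\le(k/\alpha)^kD^{kn}\Big(\mathbb EN_\ell(A,\mathbf X)^{\frac k{1-\lambda}}\Big)^{1-\lambda}(\mathbb E\,\Xi_n)^\lambda.$$
The number $\alpha$ is constant in both (a) and (b). By Lemma B.2 and (15), the left side of (12) is at most $D^k\beta_k(A)^\lambda$. Let $\ell\to\infty$ and then $\lambda\uparrow1$. ∎

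## Appendix C. Proof of Theorem 5.3

As in Barber's argument [9], we apply the coverage guarantee to input distributions supported on a large sample. We write $\mu f$ for $\int f\,d\mu$, and $Q_N$ for the empirical measure of the first $N$ terms of an infinite i.i.d. sequence from $Q$.

Since $\mathcal F$ is not GC, with positive probability $\limsup_N\sup_{f\in\mathcal F}|Q_Nf-Qf|>0$. On this event there are functions $f_N\in\mathcal F$ for which $Qf_N$ and $Q_Nf_N$ converge to different limits along a subsequence. By countability, we can fix a sign $\sigma$ and rationals $t$ and $\varepsilon>0$ such that the following has positive probability:
$$\text{for infinitely many }N\text{ there is }f_N\in A\text{ with }\sigma Q_Nf_N\ge t+\varepsilon,\tag{17}$$
where $A=\{f\in\mathcal F:\sigma Qf\le t\}$.

Let $\phi_n(\mathbf x,\mathbf y)$ be the probability, over the auxiliary randomization, that $C_n$ meets $A$ when the sample is $(\mathbf x,\mathbf y)$. Let $\phi_{n,h}(\cdot,\mathbf y)$ be its $Q^n$-average over products of cells of $\Pi_h$, set to zero on null products. Put
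$$\Delta_{n,h}(\mathbf x)=\sum_{\mathbf y}|\phi_n(\mathbf x,\mathbf y)-\phi_{n,h}(\mathbf x,\mathbf y)|.$$
By A3 and martingale convergence, $Q^n\Delta_{n,h}\to0$ as $h\to\infty$.

By Theorem E.4, almost surely $Q_N^n\Delta_{n,h}\to Q^n\Delta_{n,h}$ for all $n$ and $h$, and $Q_N(G)\to Q(G)$ for all cells $G$. Fix one input sequence with these properties that also satisfies (17). Pass to a diagonal subsequence of the indices in (17) along which
$$\nu(G)=\lim_NQ_N(f_N\mathbf 1_G)$$
exists for every cell.

The set function $\nu$ is additive under refinement, and $|\nu(G)|\le Q(G)$. The functions equal to $\nu(G)/Q(G)$ on the non-null cells of $\Pi_h$ therefore form a martingale bounded by one. Its limit $f^*\in\mathcal F_{\rm all}$ satisfies $Q(f^*\mathbf 1_G)=\nu(G)$ for every cell. In particular $\sigma Qf^*\ge t+\varepsilon$, so $\|f-f^*\|_Q\ge\varepsilon$ for every $f\in A$.

Let $R_N$ be the law with input distribution $Q_N$ and regression function $f_N$. Let $R$ be the law with $Q$ and $f^*$. For every cell $G$ and label $y$,
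$$R_N(G\times\{y\})=\frac{Q_N(G)+y\,Q_N(f_N\mathbf 1_G)}2\longrightarrow R(G\times\{y\}).$$
Hence $R_N^n\phi_{n,h}\to R^n\phi_{n,h}$. Since $f_N\in A$ and $C_n$ is distribution-free,
$$\gamma\le R_N^n\phi_n\le R_N^n\phi_{n,h}+Q_N^n\Delta_{n,h}.$$
Letting $N\to\infty$ gives $\gamma\le R^n\phi_n+2Q^n\Delta_{n,h}$. Letting $h\to\infty$ gives $R^n\phi_n\ge\gamma$ for every $n$. As $A$ is disjoint from $B(f^*,\varepsilon)$, the theorem follows. ∎

## Appendix D. Proofs of Theorem 6.1 and Theorem 6.2

**Proof of Theorem 6.1.** Exact coverage is (1). Condition on $\mathbf X$, and fix boxes $I,I'\in\mathcal I_\ell$ and a function $f$ with $I_\ell(f)=I$.

If $a_i<b_i$, the $i$th factor of $e_k^{I,I'}$ is increasing in $y_i$, and $f(X_i)\le a_i$. If $a_i>b_i$, it is decreasing, and $f(X_i)\ge a_i$. If $a_i=b_i$, it equals one. In all cases,
$$e_k^{I,I'}(\mathbf Y^1(f))\le e_k^{I,I'}\big((\operatorname{sign}(a_i+U_{i,1}))_{i=1}^n\big).$$
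The right side does not depend on $f$, and its conditional mean is one by the definition of $c_k$. Sum over $k,\ell,I,I'$ with the weights in (6). Since $\sum_k\omega_k=1$,
$$\mathbb E\Big[\sup_{f\in\mathcal F}T_f(\mathbf Y^1(f))\,\Big|\,\mathbf X\Big]\le1.\tag{18}$$

Next let $I'=I_\ell(f^*)$, which exists by A2. Define
$$\rho_k^{(\eta)}(u,v)=\max\{\rho_k(a,b):a,b\in[-1,1],\ |a-u|\le\eta,\ |b-v|\le\eta\}.$$
If $a_i<b_i$, then $f^*(X_i)\ge b_i$, and the $i$th factor of $(e_k^{I,I'})^{-k}$ is decreasing. Its mean under $p_{f^*(X_i)}$ is therefore at most its mean under $p_{b_i}$, which is
$$c_k(a_i,b_i)^k\sum_yp_{b_i}(y)\Big(\frac{p_{a_i}(y)}{p_{b_i}(y)}\Big)^{\frac k{k+1}}=\rho_k(a_i,b_i)\le\rho_k^{(1/\ell)}(f(X_i),f^*(X_i)).$$
The case $a_i>b_i$ is symmetric. If the sides intersect, both the factor and this last bound equal one. Thus
$$\mathbb E\big[e_k^{I,I'}(\mathbf Y)^{-k}\,\big|\,\mathbf X\big]\le\prod_{i=1}^n\rho_k^{(1/\ell)}(f(X_i),f^*(X_i)).$$

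Summing over the distinct boxes $I_\ell(f)$ with $f\in A$ gives
$$\mathbb E\Big[\sup_{f\in A}T_f(\mathbf Y)^{-k}\,\Big|\,\mathbf X\Big]\le\frac{N_\ell(\mathcal F,\mathbf X)^{2k+1}}{(\omega_k\omega_\ell)^k}\ \sup_{f\in A}\prod_{i=1}^n\rho_k^{(1/\ell)}(f(X_i),f^*(X_i)).$$
Apply Lemma B.1 with (18), and then Lemma B.3 with $\mathcal G=\mathcal F$ and $H(a,(x,y))=\rho_k^{(1/\ell)}(a,f^*(x))$. For all $k\in[r]$ and $\ell\ge1$ we get
$$\begin{aligned}\mathbb P\big(C_n^{(2)}\cap A\ne\emptyset\big)\le{}&\Big(\frac k{\alpha\omega_k\omega_\ell}\Big)^k(\ell^2+2)\;\mathbb EN_\ell(\mathcal F,X_{1:n\ell^2})^{2k+2}\\&\times\Big(\sup_{f\in A}\mathbb E\rho_k^{(2/\ell)}(f(X),f^*(X))+\frac2{\ell^2}\Big)^n.\end{aligned}\tag{19}$$

Take $k=1$ and $A=A_\varepsilon$, which we may assume nonempty. The first line on the right of (19) is at most $e^{\kappa_{n,\ell}}/\alpha$, because $2\ell(\ell+1)(\ell^2+2)\le12\ell^4$. By (3),
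$$\rho_1^{(2/\ell)}(u,v)\le1-\tfrac14\big(|u-v|-4/\ell\big)_+^2.$$
For $f\in A_\varepsilon$, the triangle inequality gives $\|(|f-f^*|-4/\ell)_+\|_Q\ge(\varepsilon-4/\ell)_+$. Together with $1+u\le e^u$, this proves (7). Substituting (8) for $\varepsilon$ makes the right side of (7) at most $\delta$.

Finally, let $\mathcal F$ be GC. For fixed $k$ and $\ell$, the first line on the right of (19) is $e^{o(n)}$ by Lemma B.2. Also $\rho_k^{(2/\ell)}\to\rho_k$ uniformly as $\ell\to\infty$, since $\rho_k$ is uniformly continuous. So (12) holds for $C_n^{(2)}$, and the two limits follow from Theorem 4.2 as before. ∎

**Proof of Theorem 6.2.** We may assume $\varepsilon\le2$. Let $\ell=\lceil n/V\rceil\le2n/V$. Given $n\ell^2$ inputs $x_i$, consider the $2n\ell^3$ points $(x_i,-1+j/\ell)$ with $0\le j<2\ell$. Functions whose subgraphs contain the same subset of these points lie in a common $\ell$-box. By Theorem E.5,
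$$N_\ell(\mathcal F,x_{1:n\ell^2})\le(2en\ell^3/V)^V\le(2e\ell^4)^V.$$
Consequently,
$$e^{\kappa_{n,\ell}}\le12\ell^4(2e\ell^4)^{4V}\le(8\ell^4)^{5V}\le(4n/V)^{20V}.$$
Since $(\varepsilon-4/\ell)_+^2\ge\varepsilon^2-16/\ell$ and $n/\ell\le V$,
$$\frac{2n}{\ell^2}-\frac n4\Big(\varepsilon-\frac4\ell\Big)_+^2\le6V-\frac{n\varepsilon^2}4.$$
The claim follows from (7) and $e^6\le(3/2)^{20}$. ∎

## Appendix E. Known Results Used in the Proofs

**Theorem E.1** (Vapnik and Chervonenkis [22]). *Let $A$ be a uniformly bounded GC class for $Q$, and let $\mathcal N(\eta,n)$ be the least size of an $\eta$-net of $A(X_{1:n})$ in the maximum norm. Then $\mathbb E\log\mathcal N(\eta,n)=o(n)$ for every $\eta>0$.*

**Theorem E.2** (Loomis and Whitney [23]). *Let $O\subseteq\mathbb R^n$ be compact, $n\ge2$, and let $O_i$ be its projection along the $i$th axis. Then $\operatorname{vol}_n(O)^{n-1}\le\prod_{i=1}^n\operatorname{vol}_{n-1}(O_i)$.*

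**Theorem E.3** (Boucheron, Lugosi and Massart [21]). *Let $Z\ge0$ be a function of independent variables $X_1,\dots,X_n$, and let $Z_i$ be a function of $(X_j)_{j\ne i}$. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then $\log\mathbb Ee^{uZ}\le(e^u-1)\mathbb EZ$ for all $u\ge0$.*

**Theorem E.4** (Hoeffding [24]). *For every bounded measurable $\Delta:\mathbb X^n\to\mathbb R$, almost surely $Q_N^n\Delta\to Q^n\Delta$ as $N\to\infty$.*

This is the strong law for U-statistics, since tuples with a repeated index contribute $O(1/N)$.

**Theorem E.5** (Sauer [25]). *A family of sets of VC dimension at most $V$ cuts out at most $(es/V)^V$ subsets of any $s\ge V\ge1$ points.*
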